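# Communication Complexity of the Nearest Lattice Point Problem: Nearly Matching Bounds for Every Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes observes one coordinate of a point drawn uniformly from an axis-parallel box. The nodes broadcast bits until the nearest point of a given lattice or finite codebook is known exactly. For every lattice and codebook, in every dimension, the minimum expected cost is determined to within $\log\min\{n,1+r\}+O(1)$ bits per node, where $r$ is the optimal cost per node. The formula is the expected negative log-volume of the largest box that is centered at the input and lies in its cell. It is achieved to this accuracy by a deterministic single-shot protocol, while the converse holds even for randomized block codes with vanishing error. For a fixed lattice and a growing input cube, the gap is at most $\log\log n+O(1)$ bits per node. The general bounds also hold for weighted codebooks, where the logarithmic term in the formula is optimal up to a factor $2+o(1)$.

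## I. Introduction

Communication complexity measures how many bits must be exchanged to evaluate a function whose arguments are held by different parties [1]. Here node $i$ observes $X_i$, $1\le i\le n$, with $n\ge2$, and all nodes hear every message. Let $R_1$ be the least expected number of bits needed to compute $f(X_1,\dots,X_n)$ without error from a single observation. Let $R_\infty\le R_1$ be the least rate per observation when long blocks and a vanishing error probability are allowed. We write $\log$ for $\log_2$.

In the nearest lattice point problem, $f(x)$ is the point of a lattice $\Lambda\subset\mathbb R^n$ closest to $x$. Vaishampayan and Bollauf showed that $R_1$ is finite for planar lattices [2]. A step in their protocol compares two uniform numbers by exchanging binary digits. Vaishampayan [3] gave a converse for this step, showing that its cost of four bits is optimal. This leaves open a converse for the whole problem, the cost in higher dimensions, and the value of block coding.

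We treat all three questions. Let $X$ be uniform on a box, rescaled to $[0,1]^n$. All boxes in this paper are axis-parallel. Let $2^{-N(x)}$ be the largest volume of a box centered at $x$ that lies in the cube and in the cell of $x$. Put $\bar N=\mathbb E N(X)$ and
$$g(\rho)=\log\min\{n,1+\rho\}.$$
For every lattice and every finite codebook, Theorem 3 gives
$$\bar N-2n\log e\ \le\ R_\infty\ \le\ R_1\ \le\ \bar N+n\,g(\bar N/n)+6n. \tag{1}$$
Thus $R_1$, $R_\infty$ and $\bar N$ agree to a factor $1+o(1)$ whenever the cost per node tends to infinity. For fixed $n$ they agree to an additive constant, however complicated the codebook is. The same holds for maximizing a linear objective over any finite set, with one coefficient at each node.

Related work is discussed in Sec. II and the protocol is analyzed in Sec. III. Sec. IV reduces block codes to mixtures of product distributions. Sec. V proves the converse, sharpens (1) for lattices, and shows that the logarithmic term is needed for weighted codebooks. Sec. VI concludes.

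## II. Previous Work

Besides [2], [3], the cost of computing an approximate nearest lattice point is studied in [4], and protocols for an $n$-node linear classifier in [5]. Revealing inputs digit by digit also appears in bisection auctions [6] and in adaptive rounding for discrete optimization [7]. Our protocol differs in its rule for choosing the speaker. The analysis of this rule is in the spirit of online covering [8].

Interactive block coding rates are characterized in [9], [10] by optimizations over protocols. General two-party compression theorems [11], [12] relate such rates to single-shot costs, with an error probability and a multiplicative loss. A constant-factor loss for independent inputs is announced in [12]. By comparison, (1) concerns a special class of functions, but has leading constant one, zero single-shot error and any number of parties.

The closest geometric work is that of Li and El Gamal [13]. They bound common information from above using dyadic cubes and the *erosion entropy*, which measures the largest copy of one fixed shape that fits at a random point. In $\bar N$ the shape is optimized separately at each point, and a matching converse becomes possible. Our Corollary 1 uses their dyadic decomposition. Interlocking rods obstruct efficient space partitions [14] and three-party protocols [15]. Sec. V-C adapts that idea to weighted Voronoi partitions.

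## III. A Weighted Bit-Exchange Protocol

**Definition 1.** A *power diagram* is given by finitely many affine functions $\ell_v(x)=\langle v,x\rangle+b_v$ with distinct slopes $v$. Its cells are
$$V_v=\{x\in[0,1]^n:\ \ell_v(x)\ge\ell_u(x)\text{ for all }u\}.$$
The index $f(x)$ of the cell containing $x$ is unique almost everywhere. A vector $w\ge0$ is *admissible at $x$* if $x+\prod_i[-w_i/2,w_i/2]$ lies in one cell. Set
$$N(x)=\min_{w\text{ admissible at }x}\ \sum_i\log(1/w_i).$$

Nearest-point search is the case $b_v=-\|v\|^2/2$, and other offsets give weighted codebooks. Only finitely many lattice cells meet a bounded box, and rescaling the axes preserves power diagrams. Hence the unit cube covers all input boxes. Admissibility is a system of linear constraints on $w$, so $N(x)$ is the value of a convex program. The first lemma shows that $\bar N$ is finite.

**Lemma 1.** *If there are $M$ cells and $X$ is uniform on the cube, then every event $A$ of probability at most $\varepsilon\le1$ satisfies*
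$$\mathbb E[N(X);A]\le n\varepsilon\log\frac{en(M^2+2n)}{\varepsilon}.$$

*Proof.* The cube of side $t$ centered at $X$ meets a hyperplane with normal $a$ with probability at most $t\|a\|_1/\|a\|_\infty\le nt$. The cells are bounded by at most $M^2+2n$ hyperplanes. Hence $\Pr(N>u)\le n(M^2+2n)2^{-u/n}$. Integrate the minimum of this bound and $\varepsilon$ over $u\ge0$. ∎

In the protocol, each node sends the binary digits of its input in order. After node $i$ has sent $k_i$ digits, the input is known to lie in a closed box $B$ with sides $2^{-k_i}$. Call $v$ a *candidate* if $V_v$ meets $B$. Each node has a publicly known *credit* $c_i$, initially zero. The following steps are repeated.

1. If $B$ lies in a cell, output that cell and stop.
2. Choose candidates $u,u'$ that maximize $D=\sum_i2^{-k_i}|u_i-u_i'|$. Put $\pi_i=2^{-k_i}|u_i-u'_i|/D$.
3. Put $p_i=\pi_i$ if $\pi_i\ge1/(2n)$, and $p_i=0$ otherwise. Add $\theta p_i$ to each $c_i$, where $\theta\ge0$ is the least value for which some credit equals 1.
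4. The first node with credit 1 sends its next digit, and its credit is reset to zero.

There are at least two candidates in step 2, so $D>0$. Also $\sum_ip_i\ge1/2$.

The nodes do not know which box is best at their input. The next lemma shows that they nevertheless give little weight to coordinates that are already known more finely than that box requires.

**Lemma 2.** *If $x\in B$ and $w$ is admissible at $x$, then $\sum_i\pi_iw_i2^{k_i}\le4$.*

*Proof.* Let $V_v$ contain the box given by $w$. Then $v$ is a candidate. Take any candidate $z$ and a point $y\in V_z\cap B$. The function $\ell_v-\ell_z$ is nonnegative at every corner of the box given by $w$, and nonpositive at $y$. Therefore
$$\tfrac12\sum_iw_i|z_i-v_i|\ \le\ \ell_v(x)-\ell_z(x)\ \le\ \langle v-z,x-y\rangle\ \le\ D.$$
Apply this with $z=u$ and $z=u'$. The triangle inequality gives $\sum_iw_i|u_i-u_i'|\le4D$, as claimed. ∎

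**Theorem 1.** *For every power diagram and every $x$ with $N(x)<\infty$, the protocol outputs a cell containing $x$ after at most $N(x)+n\,g(N(x)/n)+6n$ bits.*

*Proof.* Let $w$ attain $N(x)$, and note that $w_i\le1$. Suppose $T$ bits have been sent so far, $K_i$ of them by node $i$.

Node $i$ has received at most $K_i+1$ units of credit. Since $\sum_ip_i\ge1/2$, the values of $\theta$ used so far sum to at most $2(T+n)$. For each $j<K_i$, node $i$ received exactly one unit while $k_i=j$. Lemma 2 now gives
$$\sum_iw_i(2^{K_i}-1)\ \le\ \sum_{\text{steps}}\theta\sum_ip_iw_i2^{k_i}\ \le\ 8(T+n).$$
Write $t=T/n$ and $\rho=N(x)/n$. By the arithmetic-geometric mean inequality,
$$2^{t-\rho}\le\frac1n\sum_iw_i2^{K_i}\le8t+9.$$
The function $t-\log(8t+9)$ increases for $t\ge1$. It exceeds $\rho$ at $t_0=\rho+\log(1+\rho)+6$, because $8t_0+9\le57+20\rho<64(1+\rho)$. Hence $t<t_0$, and in particular the protocol stops.

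If $K_i\ge1$, node $i$ received credit at some step with $k_i=K_i-1$. At that step $\pi_i\ge1/(2n)$, so Lemma 2 gives $w_i2^{K_i}\le16n$. This also holds if $K_i=0$. Taking logarithms and summing gives $t\le\rho+\log n+4$. The two bounds on $t$ prove the theorem. ∎

**Remark 1.** For the comparison of two numbers, the nodes alternate until their digits differ. This is the four-bit protocol of [2], [3]. In general we count only communication, and do not claim that step 2 can be computed efficiently.

## IV. Interactive Communication and Mixtures of Product Distributions

A general protocol may use shared and private randomness and any number of rounds. The next speaker, the decision to stop and the output are determined by the transcript $\Pi$, in which we include the shared randomness. The rate $R_\infty$ is the infimum of limiting expected lengths per observation, over sequences of protocols on i.i.d. blocks whose average error probability per observation tends to zero.

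The probability of a message sequence factors over the nodes. Independent inputs therefore remain independent given $\Pi$; see [3, Thm. 2] for two nodes. One consequence is that nothing changes if each node may use its own input to form its answer. Indeed, if nodes 1 and 2 each err with probability at most $\varepsilon$, then a copy of node 2's answer sampled from $\Pi$ alone errs with probability at most $3\varepsilon$.

**Definition 2.** A sequence $(W_j)$ of random variables *verifies* $f$ if $X_1,\dots,X_n$ are independent given each $W_j$, and $f(X)$ can be guessed from $W_j$ with error probability tending to zero. Let $C$ be the infimum of $\liminf_jI(X;W_j)$ over such sequences.

This quantity is of the same type as Wyner's common information [16].

**Lemma 3.** *For independent inputs, $C\le R_\infty$.*

*Proof.* A protocol on $k$ independent observations has expected length at least
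$$I(X^{(1)},\dots,X^{(k)};\Pi)\ \ge\ \sum_tI(X^{(t)};\Pi)\ =\ k\,I(X^{(\tau)};\Pi,\tau),$$
where $\tau$ is an independent uniform index. Take $X=X^{(\tau)}$ and $W=(\Pi,\tau)$. ∎

**Lemma 4.** *Let $X$ be uniform on the cube, and let $(W_j)$ verify a power diagram. There is a variable $W$ with $I(X;W)\le\liminf_jI(X;W_j)$, given which the $X_i$ are independent, and which determines a box such that almost surely*
$$X\in\prod_i[A_i,B_i]\subset V_{f(X)}.$$

*Proof.* Represent $W_j$ by the tuple $\nu=(\nu_1,\dots,\nu_n)$ of conditional laws of the $X_i$. Then $I(X;W_j)=\mathbb E\sum_iD(\nu_i\|\mathrm{Leb})$. These tuples lie in a compact metric space under weak convergence. Pass to a subsequence that attains the lower limit and along which the law of $\nu$ converges.

The limit law has three properties. The mean of $\bigotimes_i\nu_i$ is Lebesgue measure, by continuity. The expected sum of divergences is at most the lower limit, by lower semicontinuity. Finally, $\max_v(\bigotimes_i\nu_i)(V_v)=1$ almost surely, because this function is upper semicontinuous and its expectations tend to one.

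Draw $W=\nu$ from the limit law, and then draw $X$ from $\bigotimes_i\nu_i$. Let $A_i$ and $B_i$ be the extreme points of the support of $\nu_i$. The product of the supports lies in one closed convex cell, hence so does $\prod_i[A_i,B_i]$. This cell contains $X$. ∎

## V. Converses

A special case shows where $\bar N$ comes from.

**Example 1.** Suppose a deterministic protocol partitions the cube into boxes, each inside a cell. Bound the entropy of the partition from below.

*Solution.* Let $X$ be uniform on a box $Q=\prod_iQ_i$, and let $\beta_i$ be twice the distance from $X_i$ to the nearer end of $Q_i$. Then $\beta_i$ is uniform on $[0,|Q_i|]$. If $Q$ lies in a cell, $\beta$ is admissible, so
$$\mathbb E[N(X)\mid X\in Q]\le\log(1/\operatorname{vol}Q)+n\log e. \tag{2}$$
Averaging shows that the entropy is at least $\bar N-n\log e$. ∎

### A. Lower Bound for Every Power Diagram

For a general code, the conditional law of $X_i$ may concentrate near an end of $[A_i,B_i]$, and the argument above fails. We instead average all the boxes that can occur at a given input, and use a maximal inequality.

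**Lemma 5.** *Let $X$ be uniform on $[0,1]$ and let $0\le A\le X\le B\le1$. Put $a(x)=\mathbb E[X-A\mid X=x]$ and $b(x)=\mathbb E[B-X\mid X=x]$. Then*
$$I(X;A,B)\ \ge\ \mathbb E\log\frac1{2\min\{a(X),b(X)\}}-2\log e.$$

*Proof.* We work in nats. Define
$$M_-(x)=\sup_{t>0}\frac{P_A([x-t,x])}t,\qquad M_+(x)=\sup_{t>0}\frac{P_B([x,x+t])}t.$$
The one-sided maximal inequality, a consequence of the rising sun lemma [17], states that each set $\{M_\pm>y\}$ has Lebesgue measure at most $1/y$. Thus $M=\max\{M_-,M_+,2\}$ satisfies $\Pr(M(X)>y)\le2/y$, and $\mathbb E\ln M(X)\le1+\ln2$.

For $s>0$,
$$\int_{z\le x}e^{-(x-z)/s}\,dP_A(z)=\int_0^\infty e^{-u}P_A([x-su,x])\,du\le sM(x).$$
The inequality $D(P\|Q)\ge\mathbb E_P\phi-\ln\mathbb E_Qe^\phi$ therefore gives
$$D(P_{A|X=x}\|P_A)\ge-a(x)/s-\ln(sM(x)).$$
Take $s=a(x)$, or let $s\downarrow0$ if $a(x)=0$. Argue in the same way for $B$. By data processing,
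$$D(P_{AB|X=x}\|P_{AB})\ge\ln\frac1{\min\{a(x),b(x)\}}-1-\ln M(x).$$
Averaging over $x$ finishes the proof. ∎

**Theorem 2.** *For every power diagram and $X$ uniform on the cube, $C\ge\bar N-2n\log e$.*

*Proof.* Take any verifying sequence and the variable $W$ of Lemma 4. Put
$$a_i(x)=\mathbb E[X_i-A_i\mid X=x],\qquad b_i(x)=\mathbb E[B_i-X_i\mid X=x].$$
Given $X=x$, each corner of $\prod_i[A_i,B_i]$ lies in the convex set $V_{f(x)}$, and so does its conditional mean. Hence $\prod_i[x_i-a_i(x),x_i+b_i(x)]\subset V_{f(x)}$ for almost every $x$. It follows that $w_i=2\min\{a_i(x),b_i(x)\}$ is admissible.

Let $X_{-i}$ denote all coordinates other than $X_i$. The coordinates are independent, both unconditionally and given $W$, so
$$I(X;W)=\sum_iI(X_i;W\mid X_{-i})\ge\sum_iI(X_i;A_i,B_i\mid X_{-i}).$$
Apply Lemma 5 for each value of $X_{-i}$. The right side is at least $\mathbb E\sum_i\log(1/w_i)-2n\log e$, which is at least $\bar N-2n\log e$. ∎

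**Theorem 3.** *For every power diagram and $X$ uniform on the cube, (1) holds. In particular,*
$$R_1\le R_\infty+n\,g(R_\infty/n)+11n. \tag{3}$$

*Proof.* The lower bound in (1) follows from Lemma 3 and Theorem 2. The upper bound follows from Theorem 1 and the concavity of $g$. For (3), use $\bar N\le R_\infty+3n$ and $g(\rho+3)\le g(\rho)+2$. ∎

**Corollary 1.** *Let the $X_i$ be independent with log-concave densities, for example Gaussian. For every lattice and every power diagram on $\mathbb R^n$, (3) holds with 11 replaced by an absolute constant.*

*Proof.* Rescale a marginal density $p$ so that its supremum is 1 and its mode is 0. Log-concavity gives $p(x)\le e^{1-|x|}$. As in [13], tile the region under $p$ by maximal dyadic squares. The area not covered by squares of side at least $h=2^{-k}$ is at most $2h+\int\min\{h,p\}=O((k+1)2^{-k})$. The tiling thus has entropy $O(1)$.

Node $i$ draws a uniform height in $[0,p(X_i)]$ and announces the resulting square. Let $Z$ be the list of squares. It costs $O(n)$ expected bits, and given $Z$ the input is uniform on a box. Write $\bar N_Z$ for the value of $\bar N$ on that box.

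If $(W_j)$ verifies $f$, it also does so given each value of $Z$. Moreover $I(X;W_j)\ge I(X;W_j\mid Z)$, since $Z-X-W_j$ is a Markov chain. Lemma 3, Theorem 2 and Fatou's lemma give $R_\infty\ge\mathbb E\bar N_Z-2n\log e$. Now apply Theorem 1 in each box and average as before. ∎

### B. A Sharper Bound for Lattices

Let $V$ be the Voronoi cell at the origin of a full-rank lattice $\Lambda$. For $y\in V$ put
$$N_\Lambda(y)=\min\Big\{\sum_i\log\frac1{w_i}:\ w\ge0,\ \sum_i|\lambda_i|w_i\le\|\lambda\|^2-2\langle\lambda,y\rangle\ \text{ for all }\lambda\in\Lambda\Big\}.$$
The constraints say that the box with center $y$ and sides $w$ lies in $V$, so the Voronoi-relevant vectors suffice. Let $\kappa(\Lambda)=\mathbb EN_\Lambda(Y)$, with $Y$ uniform on $V$.

**Theorem 4.** *Fix $\Lambda$ and let $X$ be uniform on $[0,L]^n$. As $L\to\infty$,*
$$n\log L+\kappa(\Lambda)-2n\log e-o(1)\ \le\ R_\infty\ \le\ R_1\ \le\ n\log L+\kappa(\Lambda)+n\log(7+\log n)+10n+o(1).$$

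*Proof.* Let $\gamma_i(y)$ be the length of the longest segment in $V$ that is centered at $y$ and parallel to axis $i$. Every feasible $w$ has $w_i\le\gamma_i$, and $w=\gamma/n$ is feasible by convexity.

The function
$$G_i(t)=\Pr(\gamma_i(Y)\ge t)=\operatorname{vol}(V\cap(V+te_i))/\operatorname{vol}V$$
is continuous, and it is log-concave by the Brunn–Minkowski inequality. Choose $t_i$ with $G_i(t_i)=1/e$. Then $G_i(t)\ge e^{-t/t_i}$ for $t\le t_i$, and the reverse holds for $t\ge t_i$. Integrating these tails gives
$$\mathbb E\log^+(t_i/\gamma_i)\le\log e,\qquad\mathbb E\log^+(\gamma_i/t_i)\le\log e. \tag{4}$$
Hence $N_\Lambda$ is integrable and
$$\kappa(\Lambda)\le n\log(en)-\sum_i\log t_i. \tag{5}$$

By counting lattice points, the density of $X-f(X)$ converges uniformly to that of $Y$. Since $N(X)\ge n\log L+N_\Lambda(X-f(X))$, the lower bound follows from (1).

For the upper bound, node $i$ first sends digits until its interval has length $\omega_i\in(t_i/2,t_i]$. This costs $n\log L-\sum_i\log\omega_i$ bits in total and leaves $X$ uniform on a box $B$. Let $N_B$ be the function $N$ for that box. Let $w$ be optimal at $X-f(X)$, and define $\beta$ for $B$ as in Example 1. The widths $\min\{w_i,\beta_i\}$ fit in both the cell and $B$. Therefore
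$$N_B\le\sum_i\Big[\log\frac{\omega_i}{\beta_i}+\log^+\frac{\omega_i}{w_i}\Big]\le\sum_i\Big[\log\frac{\omega_i}{\beta_i}+\log\frac{\omega_i}{w_i}+1+\log^+\frac{\gamma_i}{t_i}\Big].$$
By (4), $\mathbb EN_B\le\sum_i\log\omega_i+\kappa(\Lambda)+4n+o(1)$. By (5), this is at most $n(6+\log n)$ for large $L$. Apply Theorem 1 in $B$ and use the concavity of $g$. ∎

**Example 2.** We have $\kappa(\mathbb Z^n)=n\log e$. Now let $\Lambda$ be arbitrary, let $a$ be the ratio of the surface area of $V$ to its volume, and let $U$ be a uniformly random rotation. Then
$$\mathbb E\,\kappa(U\Lambda)=n\log(a\sqrt n)+O(n).$$
For $\mathbb Z^n$ this is $\frac32n\log n+O(n)$. Orientation alone can thus change the cost by much more than the gap in Theorem 4.

*Solution.* Let $\Delta$ be the distance from $Y$ to the boundary of $V$. The function $\Pr(\Delta\ge t)$ is log-concave with derivative $-a$ at zero, so it is at most $e^{-at}$. Covering the boundary layer by prisms over the facets shows that it is at least $1-at$. Hence $\mathbb E\log(1/\Delta)=\log a+O(1)$.

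A cube of side $2\Delta/\sqrt n$ always fits, which gives the upper bound. If $u$ is the unit normal of the nearest facet, every feasible $w$ has $\sum_i|u_i|w_i\le2\Delta$, so $\prod_iw_i\le(2\Delta/n)^n/\prod_i|u_i|$. After rotation $u$ is uniform on the sphere, and $\mathbb E\log|u_i|=-\frac12\log n+O(1)$. This gives the lower bound. ∎

### C. The Logarithmic Term Is Needed

We construct cells that are long in one coordinate, where the identity of that coordinate stays hidden until almost all nodes have said a great deal. The hiding uses a standard Vandermonde form of a resilient function; see [18] for this notion.

Fix an integer $d\ge10$ and let $b$ be a large prime. All $o(1)$ terms refer to $b\to\infty$ with $d$ fixed. Put $m=b^d$ and $\delta=b^{-(d-9)/2}$. Name $m$ coordinates by the elements of $\mathbb F_b^d$, and divide them into $b$ equal groups indexed by $a\in\mathbb F_b$. For $z\in[0,1]^m$, let $\sigma_a$ be the sum of the coordinates in group $a$, and define
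$$t_a=\lfloor\sigma_a/b^2\rfloor,\qquad J(z)=\sum_at_a\,(1,a,\dots,a^{d-1})\in\mathbb F_b^d.$$
Thus $J(z)$ names a coordinate.

**Lemma 6.** *Let $Z$ be uniform on a measurable product $\prod_jS_j\subset[0,1]^m$ of positive volume. Call $j$ wide if $|S_j|\ge\delta$. If group $a$ has at least $b^{d-2}$ wide coordinates, then $\sigma_a\bmod b^3$ is within $e^{-\Omega(b)}$ of uniform in total variation. If at least $dm/b$ coordinates are wide, then $J(Z)$ is within $o(1)$ of uniform.*

*Proof.* Put $L=b^3$ and $\xi=\delta/(12L)$. Let $j$ be wide and $\varphi_j(s)=\mathbb Ee^{2\pi isZ_j}$. For $|s|\ge1/L$ and any $\theta$, the set of $z\in[0,1]$ for which $sz-\theta$ is within $\xi$ of an integer has measure at most $2\xi(|s|+2)/|s|\le\delta/2$. Outside this set, $\cos2\pi(sz-\theta)\le1-8\xi^2$. Hence
$$|\varphi_j(s)|\le1-4\xi^2=1-b^{3-d}/36.$$
Parseval's identity also gives $\sum_{k\in\mathbb Z}|\varphi_j(k/L)|^2\le L/\delta$.

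Use the second bound for one wide coordinate in the group and the first for $b^{d-2}-1$ others. The squared moduli of the nonconstant Fourier coefficients of $\sigma_a\bmod L$ then sum to at most $(L/\delta)e^{-b/36}$. This proves the first assertion.

If at least $db^{d-1}$ coordinates are wide, at least $d$ groups have $b^{d-2}$ or more wide coordinates. The values $t_a\bmod b$ of these groups are nearly uniform, and all groups are independent. Any $d$ of the vectors $(1,a,\dots,a^{d-1})$ form a basis, so $J$ is nearly uniform. ∎

**Theorem 5.** *For every $\eta>0$, if $\min\{n,r\}$ is sufficiently large, there is a power diagram on $[0,1]^n$ for which uniform inputs give*
$$\bar N\le rn\qquad\text{and}\qquad R_1\ge\bar N+(\tfrac12-\eta)\,n\log\min\{n,r\}.$$

*Proof.* We first work with $n_0=dm$ nodes. Put $q=m^6$.

*Construction of boxes.* Start with the unit cube and all coordinates active, and perform $n_0-m$ stages. At each stage, treat every current box $P$ as follows. Rescale its first $m$ active sides to $[0,1]^m$, impose a grid of mesh $1/q$ on them, and leave the other sides unchanged.

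The walls $\sigma_a\in b^2\mathbb Z$ cut $\mathbb R^m$ into open regions, on each of which $J$ is constant. A *column* of a region is a closed box contained in it, with side $[0,1]$ in coordinate $J$ and a grid interval in each other coordinate. Take all columns of each region. Take also all closed grid cubes that lie in the region but in none of its columns. Shrink each side that is a grid interval about its center by the factor $1-1/q$. The resulting boxes are the children of $P$, and in each child the coordinate $J$ becomes inactive.

The walls remove at most a fraction $2m/q$ of $P$, and shrinking removes at most $m/q$. Let $E$ be the union of the final boxes. It covers all but a fraction $\varepsilon=3mn_0/q=O(m^{-4})$ of the cube, and likewise of each intermediate box. There are at most $q^{mn_0}$ final boxes, each of volume at least $(2q)^{-mn_0}$.

*Realization as a power diagram.* Call a finite family of compact sets *separated* if there are affine functions with $\ell_Q>\ell_{Q'}$ on $Q$ whenever $Q'\ne Q$. Suppose a family is divided into classes, each class is separated, and the unions of the classes are separated. Then the whole family is separated: add a small multiple of the function of each set to the function of its class.

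Children in different regions are separated by the functions $\sum_a[t_a\sigma_a-b^2t_a(t_a+1)/2]$, indexed by the integer vectors $(t_a)$. Within a region, separate first by the grid in the coordinates other than $J$, and then by the grid in coordinate $J$. This is possible because grids are Voronoi partitions and the grid intervals were shrunk. By induction the final boxes are separated. We obtain a power diagram with one cell for each final box, containing that box and meeting no other.

*Bound on $\bar N$.* Put $h=\sum_Q\operatorname{vol}Q\,\log(1/\operatorname{vol}Q)$, summed over the final boxes. Apply (2) on $E$ and Lemma 1 on its complement. For large $b$,
$$\bar N\le h+n_0\log e+o(1)\le7n_0m\log m. \tag{6}$$

*Bound on protocols.* By fixing the randomness, it suffices to bound the transcript entropy $H$ of a deterministic protocol that is almost surely correct. Let $S(x)=\prod_jS_j(x)$ be the set of inputs with the same transcript as $x$, and let $Q(x)$ be the final box containing $x\in E$. Up to null sets, $S(x)\cap E=S(x)\cap Q(x)$. Since $H\ge\Pr(E)H(\Pi\mid X\in E)$,
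$$H\ \ge\ h+\int_E\sum_j\log\frac{|Q_j(x)|}{|S_j(x)\cap Q_j(x)|}\,dx-o(1). \tag{7}$$

Fix a box $P$ that is subdivided at some stage, and condition on $X\in P$. We claim that with probability $1-o(1)$,
$$X\in E,\qquad Q_J(X)=P_J,\qquad|S_J(X)\cap P_J|<\delta|P_J|. \tag{8}$$
The first condition fails with probability at most $\varepsilon$. By Lemma 6, with probability $1-O(1/b)$ every $\sigma_a$ is at distance more than 2 from $b^2\mathbb Z$. If also $X\in E$, its child is then a column. Inactive sides never change, so the second condition holds.

For the third, follow the protocol until exactly $dm/b$ of the $m$ rescaled coordinates are wide, or until it ends if that happens first. Each bit changes only one factor of the current product set. Hence Lemma 6 applies at this moment, and $J$ is conditionally within $o(1)$ of uniform.

If the protocol ended first, $J$ is constant on the part of its product set that lies in $E\cap P$. So $E$ has conditional probability at most $1/2$, and all such transcripts together have probability at most $2\varepsilon$. Otherwise $J$ is not wide with conditional probability $1-d/b-o(1)$, and later bits only shrink $S_J$. This proves (8).

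Different stages deactivate different coordinates, and every term of the integrand in (7) is nonnegative. Each stage therefore contributes at least $(1-o(1))\log(1/\delta)$. With (6),
$$H-\bar N\ \ge\ n_0\Big[\Big(1-\frac1d\Big)\frac{d-9}{2d}-o(1)\Big]\log m. \tag{9}$$

*General $n$ and $r$.* Let $b$ be the largest prime with $7d^2m\log m\le\min\{n,r\}$. Bertrand's postulate gives $\log m=(1-o(1))\log\min\{n,r\}$. Take the product of $\lfloor n/n_0\rfloor$ copies of the diagram, leaving at most $n/d$ coordinates unused.

The quantity $\bar N$ adds over the copies, and each unused coordinate contributes $\log e$. So $\bar N\le rn$ by (6). The transcript entropy is $\mathbb E\sum_j\log(1/|S_j(X)|)$. Fixing all inputs outside one copy gives a protocol for that copy, so the terms belonging to each copy obey (9). Sum over the copies, with $d$ chosen large in terms of $\eta$. ∎

## VI. Summary and Conclusions

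For independent uniform coordinates, the cost of exact nearest-point search has been expressed through one geometric quantity, up to $\log\min\{n,1+\bar N/n\}+O(1)$ bits per node. Sending binary digits in a suitable order is therefore nearly optimal for every lattice and codebook, even against randomized block codes. The upper bound rests on a triangle inequality for candidate codewords. The converse rests on averaging boxes within a convex cell.

Three questions remain open. The best coefficient of the logarithmic term in (1) for power diagrams lies between $1/2$ and $1$. Theorem 5 does not decide whether the gap between $R_1$ and $R_\infty$ is $O(n)$. Nor does it decide whether the $\log\log n$ term in Theorem 4 is needed for lattices.
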